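# Adaptation to Unknown Smoothness in Hilbert Scales Without Link Conditions: Optimal Order Results and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ill-posed linear equations are considered in which the smoothness of the solution in a Hilbert scale is unknown and the operator need not be linked to the scale. Nair (2002) proved that the discrepancy principle gives optimal order for every operator when the order of the regularizing operator matches the assumed smoothness. We choose this order a posteriori. For every bounded operator, the resulting single method is of optimal order at each smoothness for which the best possible rate is of Hölder type. At any other smoothness it loses at most a prescribed, arbitrarily slowly growing factor. No rate slower than every power of the noise level gives the same guarantee.

If $\|x\|_{-a}\lesssim\|Tx\|\lesssim\|x\|_{-b}$ with $a$ known, the asymptotic price of adaptation on the ball of order $p$ and radius $\rho\ge1$ is $O(\rho^{(a-b)/(b+p)})$. For $a>b$ we construct an operator for which no method does better outside a meagre set of orders. For this operator, every scale equivariant method is of optimal order for at most one smoothness. Finally, for injective operators and compactly embedded scales, we characterize when one method is order optimal under all general source conditions. The criterion fails for band-limited extrapolation in the periodic Sobolev scale.

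## 1 Introduction and Preliminaries

Consider an operator equation

$$Tx=y, \tag{1.1}$$

where $T:X\to Y$ is a bounded linear operator between Hilbert spaces, and suppose that only $\tilde y$ with $\|y-\tilde y\|\le\delta$ is available. When the range of $T$ is not closed, error bounds require prior information on $x$. Such information is commonly expressed through an unbounded operator.

Let $L$ be an unbounded, strictly positive, self-adjoint operator in $X$. After rescaling we may assume that $\|T\|\le1$ and that the smallest point of the spectrum of $L$ is $1$. Put

$$\|x\|_p=\|L^px\|,\qquad X_p=D(L^p),\qquad M_{p,\rho}=\{x\in X_p:\|x\|_p\le\rho\},$$

with $\|x\|_p=\infty$ for $x\notin X_p$. Let $P_\lambda$ be the spectral projection of $L$ for $[1,\lambda]$, and let $Q_\lambda=I-P_\lambda$. For $s\le t$,

$$\|P_\lambda x\|_t\le\lambda^{t-s}\|x\|_s,\qquad \|Q_\lambda x\|_s\le\lambda^{s-t}\|x\|_t. \tag{1.2}$$

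By a *method* we mean any map $R:(\delta,\tilde y)\mapsto R(\delta,\tilde y)\in X$. It may depend on $T$ and $L$. Its maximal error on a set $M$, and the modulus of continuity on $M$, are

$$\Delta_R(M,\delta)=\sup\{\|x-R(\delta,\tilde y)\|:x\in M,\ \|Tx-\tilde y\|\le\delta\},$$
$$e(M,\delta)=\sup\{\|x\|:x\in M,\ \|Tx\|\le\delta\}.$$

For convex and balanced $M$ one has $e(M,\delta)\le\inf_R\Delta_R(M,\delta)\le2e(M,\delta)$ (cf. [9]). We write $e_p(\rho,\delta)=e(M_{p,\rho},\delta)$ and

$$\Gamma_R(p,\rho,\delta)=\frac{\Delta_R(M_{p,\rho},\delta)}{e_p(\rho,\delta)}\ge1,\qquad \Pi_R(p,\rho)=\limsup_{\delta\to0}\Gamma_R(p,\rho,\delta).$$

We say that $R$ is *of optimal order at $p$* if $\Pi_R(p,\rho)<\infty$ for every $\rho>0$. The function $e_p$ is nondecreasing in both arguments and homogeneous of degree one. Hence

$$\Gamma_R(p,\rho',\delta)\le\frac{\rho}{\rho'}\,\Gamma_R(p,\rho,\delta),\qquad 0<\rho'\le\rho. \tag{1.3}$$

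Nair [11], extending a result of Mair [7] for Tikhonov regularization, showed that a large class of methods with regularizing operator $L^p$ is of optimal order at $p$. With the discrepancy principle the radius $\rho$ need not be known, and no relation between $T$ and $L$ is required. The order $p$, however, must be known.

Unknown $p$ is the subject of the theory of regularization in Hilbert scales, beginning with Natterer [13]; see [14], [15], [4], [10]. That theory assumes a *link condition*, typically $\|Tx\|\asymp\|x\|_{-a}$. General links and source conditions are treated in [8] and [12]. Results under a lower bound alone, as in [11, Section 5] and [3], give the rate implied by that bound, which can be slower than $e_p$. To our knowledge, the following question has remained open:

*Given an arbitrary $T$, is there one method which is of optimal order at every $p>0$?*

The answer depends on the rate.

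- The method of Section 2 is of optimal order at every $p$ with $e_p(1,\delta)=O(\delta^\theta)$ for some $\theta>0$. It does not use $\theta$. At all other $p$ it loses at most a prescribed, arbitrarily slowly growing factor (Theorem 3.2).
- If $\delta^\theta$ is replaced by any function tending to zero more slowly than every power, there is an operator for which the answer is negative (Theorem 4.4).
- Under two possibly non-matching link inequalities, we determine the best growth of $\Pi_R(p,\rho)$ in $\rho$ that can be guaranteed for all $p$ (Theorems 3.3 and 4.3).
- Scale equivariant methods, such as those of [11] with the discrepancy principle, cannot in general be of optimal order at two different $p$ (Theorem 4.3).

In Section 5 we settle the corresponding question for general source conditions, assuming that $T$ is injective and $L^{-1}$ is compact.

## 2 The Regularization

We compute regularized solutions for several orders $q$ and select one of them. Assume that for each $q>0$ we have a method $x_q=x_q(\delta,\tilde y)\in X_q$ such that

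$$\|Tx_q-\tilde y\|\le\tau\delta,\qquad \|x_q\|_q\le\kappa\|x\|_q\qquad\text{whenever }\|Tx-\tilde y\|\le\delta, \tag{2.1}$$

with constants $\tau,\kappa\ge1$ independent of $q$.

Such methods always exist. For $\tau>1$, Morozov's method takes the element of least $X_q$-norm in $\{z\in X_q:\|Tz-\tilde y\|\le\tau\delta\}$, and satisfies (2.1) with $\kappa=1$. By [11, Theorem 3.4], (2.1) also holds for each filter method of that paper, used with $L^q$ and a parameter satisfying its discrepancy principle. Here one puts $x_q=0$ if $\|\tilde y\|\le\tau\delta$.

For $0<\delta<1$ let

$$\omega_p=\omega_p(\delta)=\sup\{\|x\|:\|x\|_p^2+\delta^{-2}\|Tx\|^2\le1\}.$$

Thus $\omega_p^{-2}$ is the bottom of the spectrum of $L^{2p}+\delta^{-2}T^*T$. Clearly $\omega_p\le e_p(1,\delta)\le\sqrt2\,\omega_p$, and

$$\|h\|\le\omega_p\left(\|h\|_p+\delta^{-1}\|Th\|\right),\qquad h\in X_p. \tag{2.2}$$

Testing with unit vectors in the range of $P_\lambda$ and letting $\lambda\downarrow1$ gives $\delta/\sqrt2\le\omega_p\le1$.

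**Lemma 2.1** *For $0<p\le q$,*

$$\omega_q\le\omega_p\le5\,\delta^{-(q-p)/p}\,\omega_q.$$

**Proof.**
The first inequality follows from $\|x\|_p\le\|x\|_q$. For the second, let $\|x\|_p\le1$ and $\|Tx\|\le\delta$, and put $\Lambda=\delta^{-1/p}$. By (1.2),

$$\|Q_\Lambda x\|\le\delta,\qquad \|P_\Lambda x\|_q\le\Lambda^{q-p},\qquad \|TP_\Lambda x\|\le2\delta.$$

Applying (2.2) at order $q$ to $P_\Lambda x$, we get

$$\|x\|\le\delta+(\Lambda^{q-p}+2)\omega_q\le(3+\sqrt2)\Lambda^{q-p}\omega_q. \qquad\square$$

The next lemma shows that an approximation of too high an order does no harm, provided its norm is not too large.

**Lemma 2.2** *Let $x\in M_{p,\rho}$, $q\ge p$, and let $N\ge1$ satisfy $N^p\omega_p\le\frac12$. If $\|z\|_q\le sN^{q-p}$ and $\|T(x-z)\|\le\tau'\delta$, then*

$$\|x-z\|\le2(\rho+s+\tau')\,\omega_p.$$

**Proof.**
Put $h=x-z\in X_p$. By (1.2) and (2.2),

$$\|Q_Nh\|_p\le\rho+s,\qquad \|P_Nh\|_p\le N^p\|h\|\le\tfrac12(\|h\|_p+\tau').$$

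Hence $\|h\|_p\le2(\rho+s)+\tau'$, and (2.2) gives the result. $\square$

We now define the method. Fix any function $K(\delta)$ tending to infinity as $\delta\to0$, and put

$$\ell=\lceil\log(1/\delta)\rceil,\qquad G_\delta=\{k/\ell:k=1,\dots,\ell^2\}.$$

Among the $q\in G_\delta$ with $\|x_q\|_q\le K(\delta)$, choose one which minimizes

$$\|x_q\|_q+\log\omega_q(\delta), \tag{2.3}$$

and set $R_K(\delta,\tilde y)=x_q$. If there is no such $q$, set $R_K(\delta,\tilde y)=0$.

**Remarks.**
The method requires $\ell^2$ regularized solutions and the corresponding numbers $\omega_q(\delta)$. The latter do not depend on $\tilde y$. No information on the solution is used. Selecting one approximation from a family by means of error bounds is in the spirit of Lepskii [6]. The difficulty here is that the sets $M_{p,\rho}$ are not totally ordered by inclusion.

## 3 Order Optimality

### 3.1 Result for an arbitrary operator

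Put $N_p=\omega_p^{-1/(2p)}\ge1$. We call $p$ *regular* if $\omega_p(\delta)\to0$ as $\delta\to0$ and there is a constant $C_0$ such that, for all small $\delta$,

$$\log\frac{\omega_p}{\omega_q}\le C_0\,N_p^{\,q-p}\qquad\text{for all }q>p. \tag{3.1}$$

**PROPOSITION 3.1** *The order $p$ is regular in each of the following cases.*

(i) *$e_p(1,\delta)=O(\delta^\theta)$ for some $\theta>0$.*

(ii) *There is $\lambda=\lambda(\delta)\to\infty$ such that $e_p(1,\delta)=O(\lambda^{-p})$ and the range of $P_\lambda$ contains a unit vector $v$ with $\|Tv\|\le\delta$.*

**Proof.**
In case (i), $\omega_p\le\delta^{\theta/2}$ for small $\delta$. This means $\log(1/\delta)\le(4p/\theta)\log N_p$. By Lemma 2.1,

$$\log\frac{\omega_p}{\omega_q}\le\log5+\frac4\theta(q-p)\log N_p.$$

In case (ii), the vector $v$ gives $\omega_q\ge\lambda^{-q}/\sqrt2$ for every $q$. For small $\delta$ we have $\omega_p\le C\lambda^{-p}\le\lambda^{-p/2}$, so that $\log\lambda\le4\log N_p$. Thus

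$$\log\frac{\omega_p}{\omega_q}\le\log(\sqrt2\,C)+4(q-p)\log N_p.$$

In both cases (3.1) follows from the inequality $t\le e^t$. $\square$

**THEOREM 3.2** *Let $T$ be any bounded operator, and let $R=R_K$.*

(a) *For all $p,\rho>0$, $\ \Gamma_R(p,\rho,\delta)=O(K(\delta))$ as $\delta\to0$.*

(b) *$R$ is of optimal order at every regular $p$. In particular, it is of optimal order at every $p$ for which $e_p(1,\delta)=O(\delta^\theta)$ with some $\theta>0$.*

**Proof.**
Since $e_p(\rho,\delta)\ge\min\{\rho,1\}\,\omega_p$, it suffices to compare the error with $\omega_p$. Let $x\in M_{p,\rho}$ and $\|Tx-\tilde y\|\le\delta$. Take $\delta$ so small that $\ell\ge\max\{p,2/p\}$ and $K(\delta)\ge\kappa\rho$.

The number $p'=\lfloor p\ell\rfloor/\ell$ belongs to $G_\delta$, and satisfies $p'\ge p/2$ and $0\le p-p'\le1/\ell$. By (2.1) and Lemma 2.1,

$$\|x_{p'}\|_{p'}\le\kappa\rho,\qquad \omega_{p'}\le5e^{2/p}\omega_p.$$

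So $p'$ takes part in the minimization of (2.3). Let $q$ be the selected order, and put

$$\sigma=\|x_q\|_q,\qquad h=x-x_q,\qquad B=\kappa\rho+\log5+2/p.$$

Then $\|Th\|\le(\tau+1)\delta$ and

$$\sigma+\log\omega_q\le B+\log\omega_p. \tag{3.2}$$

Suppose first that $q\le p$. Then $\omega_q\ge\omega_p$, so (3.2) gives both $\sigma\le B$ and $\omega_q\le e^B\omega_p$. By (2.2) at order $q$,

$$\|h\|\le(\rho+B+\tau+1)\,e^B\,\omega_p.$$

Now let $q>p$. Since $\|x_q\|_p\le\sigma\le K(\delta)$, (2.2) gives

$$\|h\|\le(\rho+K(\delta)+\tau+1)\,\omega_p.$$

This proves (a). If $p$ is regular, then (3.1) and (3.2) give $\sigma\le(B+C_0)N_p^{\,q-p}$. Moreover, $N_p^{\,p}\omega_p=\omega_p^{1/2}\le\frac12$ for small $\delta$. By Lemma 2.2,

$$\|h\|\le2(\rho+B+C_0+\tau+1)\,\omega_p.$$

Together with the case $q\le p$ and Proposition 3.1, this proves (b). $\square$

**Remarks.**
In case (i) the hypothesis concerns the single order $p$, and the exponent $\theta$ need not be the best one. Any Hölder estimate at $p$ ensures that the method attains the exact order of $e_p$.

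Case (ii) covers infinitely smoothing operators of the kind studied by Mair [7]. Suppose that

$$c_1\|e^{-\beta_1L^s}x\|\le\|Tx\|\le c_2\|e^{-\beta_2L^s}x\|$$

with positive constants, and that $[\lambda,2\lambda]$ meets the spectrum of $L$ for all large $\lambda$. Then (ii) holds for every $p$, with $\lambda(\delta)$ a large multiple of $\log^{1/s}(1/\delta)$. The bound on $e_p$ follows by splitting $x$ at a small multiple of the same quantity.

Any prescribed sequence of orders $p_1,p_2,\dots$ with $\omega_{p_i}(\delta)\to0$ can be handled without regularity. Let $k=k(\delta)\to\infty$ so slowly that, for $i,j\le k$, we have $\omega_{p_i}\le\frac14$, and $k\le N_{p_i}^{\,p_j-p_i}$ whenever $p_j>p_i$. Select the largest $q\in\{p_1,\dots,p_k\}$ with $\|x_q\|_q\le k$. For $x\in M_{p_i,\rho}$ and small $\delta$ we then have $q\ge p_i$. Optimal order at $p_i$ follows from (2.1) if $q=p_i$, and from Lemma 2.2 with $s=1$ if $q>p_i$.

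### 3.2 Result under link conditions

The constant obtained above grows exponentially in $\rho$. It can be improved if

$$c_1\|x\|_{-a}\le\|Tx\|\le c_2\|x\|_{-b},\qquad x\in X, \tag{3.3}$$

for some $a>0$, $0\le b\le a$ and $c_1,c_2>0$. For $b=0$ this is just the one-sided condition (5.1) of [11]. Put

$$\gamma(p)=\frac{a-b}{b+p}.$$

With $t=\log(1/\delta)$, choose $q\in G_\delta$ which minimizes

$$(1+\|x_q\|_q)\,(a+q)^{-t}. \tag{3.4}$$

Let $\Lambda$ be the least of the numbers $1,2,4,\dots$ with $\|TQ_\Lambda x_q\|\le\delta$, and set $R(\delta,\tilde y)=P_\Lambda x_q$. This rule uses $a$, but not $b$, $c_1$ or $c_2$.

**THEOREM 3.3** *Assume (3.3). For every $p>0$ there is a constant $C_p$ such that the above method satisfies*

$$\Pi_R(p,\rho)\le C_p\,\rho^{\gamma(p)}\qquad\text{for all }\rho\ge1.$$

*In particular, $R$ is of optimal order at every $p>0$.*

**Proof.**
Let $x\in M_{p,\rho}$, $\rho\ge1$, and $\|Tx-\tilde y\|\le\delta$. Let $\delta$ be small, and take $p'$ as in the previous proof. Put

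$$\sigma=\|x_q\|_q,\qquad z=P_\Lambda x_q,\qquad h=x-z,\qquad N=\delta^{-1/(a+p)},\qquad \gamma=\gamma(p).$$

Then $\|Th\|\le(\tau+2)\delta$. Concavity of the logarithm gives

$$\Big(\frac{a+q}{a+p}\Big)^t\le N^{q-p},\qquad \Big(\frac{a+p}{a+p'}\Big)^t\le e^{1/a}.$$

Comparing the values of (3.4) at $q$ and $p'$, we obtain

$$1+\sigma\le B\,N^{q-p},\qquad B=e^{1/a}(1+\kappa\rho). \tag{3.5}$$

If $q\ge p$, then (1.2), (3.3) and (3.5) give

$$\|h\|_p\le\|Q_Nh\|_p+N^{a+p}\|h\|_{-a}\le\rho+B+(\tau+2)/c_1.$$

If $q<p$, then (3.5) gives $\sigma\le B$ and $N^{p-q}\le B$. In particular, $p-q\le(a+p)(\log B)/t$, which tends to zero. Since $\|TQ_\lambda x_q\|\le c_2\lambda^{-b-q}\sigma$ for every $\lambda\ge1$,

$$\Lambda\le2\max\{1,(c_2B/\delta)^{1/(b+q)}\}\le N^{1+\gamma+\varepsilon}.$$

Here $\varepsilon=\varepsilon(\delta)\ge0$ tends to zero, uniformly in $x$ and $\tilde y$, because $1+\gamma=(a+p)/(b+p)$. Using (3.5) again, we get for small $\delta$

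$$\|z\|_p\le\Lambda^{p-q}\sigma\le B\,N^{(\gamma+\varepsilon)(p-q)}\le B^{1+\gamma+\varepsilon}\le2B^{1+\gamma}.$$

In both cases $\|h\|_p\le C\rho^{1+\gamma}$, with $C$ independent of $\rho$. By homogeneity,

$$\|h\|\le\max\{C\rho^\gamma,\tau+2\}\,e_p(\rho,\delta).$$

Radii below $1$ are covered by (1.3). $\square$

**Remark.**
For $a=b$, the setting of [13] and [15], the bound does not depend on $\rho\ge1$. We show next that for $a>b$ its growth in $\rho$ cannot be avoided.

## 4 Sharpness of the Results

Throughout this section $X=Y=\ell^2(\mathbb N)$ with unit vectors $u_j$, and $Lu_j=ju_j$. The normalization $\|T\|\le1$ is not used. Recall that a set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, the complement of a meagre set is dense.

### 4.1 A family of operators

Fix $b\ge0$ and a nonempty, at most countable set $\mathcal A\subset(b,\infty)$. Let $(a_k,\mu_k,g_k)$ be a sequence in which every triple with $a\in\mathcal A$ and positive rationals $\mu,g$ occurs infinitely often. We choose integers

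$$1=m_0<n_1<m_1<n_2<m_2<\cdots$$

inductively, and write

$$\bar a(\lambda)=\max\big(\{b\}\cup\{a_k:n_k\le\lambda\}\big).$$

Take $n_k>m_{k-1}$ such that $r_k=n_k^{g_k}$ is an integer and

$$\log n_k\ge2\,m_{k-1}^{\,\bar a(m_{k-1})}.$$

Put $m_k=n_kr_k$ and $\varepsilon_k=r_k^{-\mu_k}$. At each step $n_k$ may be taken as large as we wish. Define

$$(Tx)_{n_k}=n_k^{-a_k}x_{n_k},\qquad (Tx)_{m_k}=m_k^{-b}(x_{m_k}-\varepsilon_kx_{n_k}), \tag{4.1}$$

and $(Tx)_j=j^{-b}x_j$ for all other $j$. We call the pair $\{n_k,m_k\}$ the $k$-th *block*.

Then $\|Tx\|\le2\|x\|_{-b}$. Solving (4.1) for $x$ shows that $T$ is injective and that

$$\|P_\lambda x\|\le2\lambda^{\bar a(\lambda)}\|Tx\|. \tag{4.2}$$

If $\mathcal A=\{a\}$, it also gives $\|x\|_{-a}\le2\|Tx\|$.

**Lemma 4.1** *Consider the $k$-th block, and omit the index $k$. Suppose that*

$$0<p<\mu<q,\qquad g\le\frac{a-b}{b+q},\qquad r^p\ge\log n.$$

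*Put*

$$A=r^{\mu-p},\qquad B=r^{q-\mu},\qquad \sigma=An^{q-p},\qquad \delta=An^{-a-p}.$$

*Then, for every method $R$,*

$$\Gamma_R(p,1,\delta)\ge A/10\qquad\text{or}\qquad\Gamma_R(q,\sigma,\delta)\ge B/10.$$

**Proof.**
Put $\eta=An^{-p}$, $v=-\eta\varepsilon u_m$ and $w=\eta u_n$. Then

$$\|v\|_p=1,\qquad \|w\|_q=\sigma,\qquad \|T(w-v)\|=\eta n^{-a}=\delta,\qquad \|w-v\|\ge\eta.$$

The data $\tilde y=Tv$ are admissible for both $v$ and $w$. Hence at least one of $\Delta_R(M_{p,1},\delta)$ and $\Delta_R(M_{q,\sigma},\delta)$ is at least $\eta/2$. It remains to show that

$$e_p(1,\delta)\le5\eta/A,\qquad e_q(\sigma,\delta)\le5\eta/B.$$

Let $s>0$, $\|x\|_s\le\rho$ and $\|Tx\|\le\delta$. We split the coordinates of $x$ into four groups.

- Those with $j\le m_{k-1}$ have norm at most $\delta\log n$, by (4.2).
- Those with $m_{k-1}<j<m$ and $j\ne n$ have norm at most $\delta m^b$.
- Those with $j\ge m$ have norm at most $\rho m^{-s}$.
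- The remaining one satisfies $|x_n|\le\rho n^{-s}$ and, by (4.1), $\varepsilon|x_n|\le\rho m^{-s}+\delta m^b$.

Therefore

$$e_s(\rho,\delta)\le\min\Big\{\rho n^{-s},\ \frac{\rho m^{-s}+\delta m^b}{\varepsilon}\Big\}+\rho m^{-s}+\delta m^b+\delta\log n. \tag{4.3}$$

The assumptions on $g$ and $r^p$ give

$$\delta m^b=\eta n^{b-a}r^b\le\eta r^{-q},\qquad \delta\log n\le\eta r^{p-q}.$$

For $(s,\rho)=(p,1)$, each of the four terms in (4.3) is thus at most $n^{-p}=\eta/A$. For $(s,\rho)=(q,\sigma)$ we have $\rho m^{-s}=\eta r^{-q}$. The first term is then at most $2\eta/B$, and each of the other three is at most $\eta/B$. $\square$

**Lemma 4.2** *Let $R$ be a method, let $U,V,S\ge1$, and let $\delta_0>0$. Let $\Omega$ be the set of $p>0$ such that*

$$\Gamma_R(p,1,\delta)\le U\quad\text{and}\quad\Gamma_R(p,S,\delta)\le V\qquad\text{for all }\delta\le\delta_0.$$

*If $\Omega$ is dense in an open interval $J\subset(0,\infty)$, then for all $\mu\in J$ and $a\in\mathcal A$,*

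$$V\ge\frac1{20}(12U)^{-1-\gamma}\Big(\frac S2\Big)^\gamma,\qquad\text{where }\gamma=\frac{a-b}{b+\mu}. \tag{4.4}$$

**Proof.**
By continuity it suffices to treat rational $\mu$, and to prove (4.4) with any rational $g\in(0,\gamma)$ in place of $\gamma$. We may assume $(S/2)^g>(12U)^{1+g}$, since otherwise the right side is less than $1$.

Take a block with triple $(a,\mu,g)$ and large $n$. Choose $p\in\Omega$ with

$$11U<A=r^{\mu-p}<12U.$$

Then $An^{\mu-p}=A^{1+1/g}<S/2$. Next choose $q\in\Omega$ with

$$S/2<\sigma=An^{q-p}<S.$$

It follows that $p<\mu<q$. Each of these two requirements describes an open interval, and both intervals shrink to $\mu$ as $n\to\infty$. So for large $n$ the choices are possible, the assumptions of Lemma 4.1 hold, and $\delta=An^{-a-p}\le\delta_0$.

Since $A/10>U$, the first alternative of Lemma 4.1 is excluded. By the second and (1.3),

$$2V\ge\Gamma_R(q,\sigma,\delta)\ge\frac{r^{q-\mu}}{10}=\frac{(\sigma/A)^g}{10A}\ge\frac1{10}(12U)^{-1-g}\Big(\frac S2\Big)^g. \qquad\square$$

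### 4.2 Lower bounds for all methods

A method is called *scale equivariant* if $R(c\delta,c\tilde y)=cR(\delta,\tilde y)$ for all $c>0$. This holds for the methods of [11] whenever the parameter is chosen as a function of $\tilde y/\delta$, as with the discrepancy principle. It still holds if the order of the regularizing operator is also chosen as a function of $\tilde y/\delta$.

**THEOREM 4.3** *Let $a>b\ge0$. There is an operator $T$ with*

$$\tfrac12\|x\|_{-a}\le\|Tx\|\le2\|x\|_{-b}$$

*which has the following properties.*

(a) *For every method $R$, and all $p>0$ outside a meagre set depending on $R$,*

$$\inf_{\rho\ge1}\ \rho^{-\gamma(p)}\,\Pi_R(p,\rho)>0.$$

(b) *If $R$ is scale equivariant, then for every $p>0$ with at most one exception there is $\theta>0$ such that*

$$\limsup_{\delta\to0}\ \delta^{\theta}\,\Gamma_R(p,1,\delta)=\infty.$$

**Proof.**
Take the operator (4.1) with $\mathcal A=\{a\}$.

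(a) Suppose that the infimum vanishes at $p$. By (1.3), $\Pi_R(p,1)<\infty$, and the infimum over integer $\rho$ also vanishes. Choose an integer $U>\Pi_R(p,1)$. Then choose an integer $S\ge1$ and a rational $V$ with

$$\Pi_R(p,S)<V<\frac1{20}(12U)^{-1-\gamma(p)}\Big(\frac S2\Big)^{\gamma(p)}. \tag{4.5}$$

For some $\delta_0=1/l$ with $l\in\mathbb N$, the order $p$ lies in the set $\Omega$ of Lemma 4.2.

For fixed $(U,V,S,l)$, consider the points of $\Omega$ which satisfy the right inequality in (4.5). They form a nowhere dense set, since otherwise one of them would contradict (4.4). There are only countably many quadruples, so (a) follows.

(b) Equivariance gives $\Gamma_R(p,\rho,\delta)=\Gamma_R(p,1,\delta/\rho)$. Let $p<q$, and choose rationals $\mu\in(p,q)$ and $0<g\le\gamma(q)$. Lemma 4.1 applies to all sufficiently late blocks with triple $(a,\mu,g)$. Hence one of the inequalities

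$$\Gamma_R\big(p,1,n^{g(\mu-p)-a-p}\big)\ge\tfrac1{10}n^{g(\mu-p)},\qquad \Gamma_R\big(q,1,n^{-a-q}\big)\ge\tfrac1{10}n^{g(q-\mu)}$$

holds for infinitely many $n$. Since $g(\mu-p)<a$, both noise levels are fixed negative powers of $n$. So the assertion holds for at least one of any two orders. $\square$

**THEOREM 4.4** *Let $\psi:(0,1)\to(0,1)$ satisfy*

$$\psi(\delta)\to0\quad\text{and}\quad\nu(\delta):=\frac{\log\delta}{\log\psi(\delta)}\to\infty\qquad\text{as }\delta\to0.$$

*There is a compact injective operator $T$ such that $e_p(1,\delta)=O(\psi(\delta))$ for every $p>0$, while every method is of optimal order only on a meagre set of $p$.*

**Proof.**
Take (4.1) with $b=1$ and $\mathcal A=\{2,3,\dots\}$. Choose each $n_k$ so large that, in addition, $\nu(\delta)\ge a_k^2$ for all $\delta\le1/n_k$. The operator is compact, because $\|Tx\|\le2\|x\|_{-1}$.

Fix $p$, and put $\lambda=\psi(\delta)^{-1/p}=\delta^{-1/(p\nu(\delta))}$. For small $\delta$ we have $\lambda\le1/\delta$, and hence $\bar a(\lambda)\le\sqrt{\nu(\delta)}$. It follows that $\lambda^{\bar a(\lambda)+p}\le1/\delta$ for small $\delta$. By (1.2) and (4.2),

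$$e_p(1,\delta)\le\lambda^{-p}+2\lambda^{\bar a(\lambda)}\delta\le3\psi(\delta).$$

Now suppose that $R$ is of optimal order at $p$. Then $p$ lies in a set $\Omega$ of Lemma 4.2 with integers $U$, $V$, $1/\delta_0$ and with $S=48U$. For this $S$, inequality (4.4) reads

$$V\ge\frac{2^\gamma}{240U}.$$

This fails for large $a\in\mathcal A$. So each of these countably many sets is nowhere dense. $\square$

**Remarks.**
Theorem 4.3(a) shows that the bound in Theorem 3.3 is sharp up to a constant. Theorem 4.3(b) shows that, among scale equivariant methods, the restriction of [11, Theorem 3.4] to one order cannot be removed. The rules (2.3) and (3.4) escape it because they compare $\|x_q\|_q$ with a fixed unit.

By Theorem 4.4, the Hölder condition in Theorem 3.2(b) cannot be replaced by any rate slower than all powers. For the same reason the factor $K(\delta)$ in Theorem 3.2(a) cannot be dropped.

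Lemma 4.1 is a two-point argument between different classes. Arguments of this type are familiar in adaptive statistical estimation; see Cai and Low [1].

## 5 Order Optimality Under General Source Conditions

In this section $T$ is injective with $\|T\|\le1$, and $L^{-1}$ is compact. Let $\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues of $L$. Put $E_k=P_{\lambda_k}$ and

$$j_k=\min\{\|Tx\|:x=E_kx,\ \|x\|=1\}\in(0,1].$$

This is the modulus of injectivity used in [5]. It is nonincreasing in $k$. For a positive, nondecreasing, unbounded function $\varphi$ on $[1,\infty)$, let

$$M_\varphi=\{x:\|\varphi(L)x\|\le1\}.$$

The radius is absorbed in $\varphi$.

**THEOREM 5.1** *The following are equivalent.*

(a) *There are a method $R$ and a constant $C$ such that $\Delta_R(M_\varphi,\delta)\le C\,e(M_\varphi,\delta)$ for all $\varphi$ and all $\delta>0$.*

(b) *For any two functions $\varphi_1,\varphi_2$ there is a method $R$ such that $\Delta_R(M_{\varphi_i},\delta)=O(e(M_{\varphi_i},\delta))$ as $\delta\to0$, for $i=1,2$.*

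(c) *There is a constant $C_1\ge1$ such that*

$$\|x\|\le C_1\Big(\|(I-E_k)x\|+\frac{\|Tx\|}{j_k}\Big)\qquad\text{for all }x\in X,\ k\ge1. \tag{5.1}$$

**Proof.**
Clearly (a) implies (b).

*(c) implies (a).* With the conventions $E_0=0$ and $\delta/j_0=0$, put

$$\Psi(z)=\inf_{k\ge0}\Big(\|(I-E_k)z\|+\frac{\delta}{j_k}\Big),\qquad D=\{z:\|Tz-\tilde y\|\le\delta\}.$$

If $0\in D$, let the method return $z=0$. Otherwise $\inf_D\Psi>0$, because $\Psi(z)\ge\min\{\|z\|,\delta\}$. In this case let the method return any $z\in D$ with $\Psi(z)\le2\inf_D\Psi$.

Let $x\in D$. Given indices $k'$ for $x$ and $k''$ for $z$, apply (5.1) to $x-z$ with $k=\max\{k',k''\}$. For $k=0$ the inequality is trivial. Taking infima over $k'$ and $k''$, we get

$$\|x-z\|\le2C_1(\Psi(x)+\Psi(z))\le6C_1\Psi(x).$$

Now let $x\in M_\varphi$, and put $t_k=1/\varphi(\lambda_k)$. A vector attaining $j_k$ shows that

$$e(M_\varphi,\delta)\ge\min\{t_k,\delta/j_k\},\qquad k\ge1.$$

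Let $k$ be the largest index with $\delta/j_k\le t_k$, or $k=0$ if there is none. Then both $\delta/j_k$ and $t_{k+1}$ are at most $e(M_\varphi,\delta)$. Hence

$$\Psi(x)\le t_{k+1}+\delta/j_k\le2e(M_\varphi,\delta),$$

and (a) holds with $C=12C_1$.

*(b) implies (c).* From $\|E_kx\|\le\|TE_kx\|/j_k$ we always have

$$\|x\|\le\frac{2\|(I-E_k)x\|+\|Tx\|}{j_k}. \tag{5.2}$$

So if (c) is false, then (5.1) fails, with any given constant, for arbitrarily large $k$.

Put $l_0=1$. Inductively set $\varepsilon_i=j_{l_{i-1}}/i$, and choose $k_i>l_{i-1}$ and a unit vector $v_i$ with

$$\|(I-E_{k_i})v_i\|+\|Tv_i\|/j_{k_i}<\varepsilon_i.$$

By density we may assume that $v_i=E_{l_i}v_i$ for some $l_i>k_i$. Define

$$\eta_1=1,\qquad \delta_i=\eta_i\varepsilon_ij_{k_i},\qquad \eta_{i+1}=\delta_i.$$

With $k_0=0$, let

$$\varphi_1(\lambda_k)=\frac1{\eta_i}\quad(k_{i-1}<k\le k_i),\qquad \varphi_2(\lambda_k)=\frac1{\varepsilon_i\eta_i}\quad(l_{i-1}<k\le l_i),$$

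and $\varphi_2(\lambda_1)=\varphi_2(\lambda_2)$. Both sequences are nondecreasing and unbounded, and we extend them linearly between the eigenvalues.

Applying (5.2) with $k=k_i$ and with $k=l_{i-1}$, respectively, gives

$$e(M_{\varphi_1},\delta_i)\le3\eta_i/i,\qquad e(M_{\varphi_2},\delta_i)\le3\eta_i/i.$$

On the other hand,

$$\eta_iE_{k_i}v_i\in M_{\varphi_1},\qquad -\eta_i(I-E_{k_i})v_i\in M_{\varphi_2}.$$

These two elements are at distance $\eta_i$, and their images under $T$ differ by at most $\delta_i$. So every method has maximal error at least $\eta_i/2$ on one of the two sets at level $\delta_i$. Since $\delta_i\to0$, this contradicts (b). $\square$

Condition (5.1) holds if $T^*T$ commutes with all $E_k$. It also holds if $\|Tx\|\asymp\|\chi(L)x\|$ for a positive function $\chi$. In both cases $j_k\|E_kx\|\le C\|Tx\|$. The next result shows that (5.1) fails for a classical problem (cf. [2]).

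**PROPOSITION 5.2** *Let $X=L^2(-\pi,\pi)$ with normalized measure, $Y=L^2(-\frac12,\frac12)$, and*

$$(Tx)(\zeta)=\frac1{2\pi}\int_{-\pi}^{\pi}x(t)e^{-i\zeta t}\,dt.$$

*Let $L=(1-d^2/dt^2)^{1/2}$ with periodic boundary conditions. Then there are two functions $\varphi_1,\varphi_2$ such that no method is of optimal order on both $M_{\varphi_1}$ and $M_{\varphi_2}$.*

**Proof.**
The operator $T$ is injective, since $Tx$ extends to an entire function. The range of $E_{n+1}$ consists of the polynomials $x=\sum_{|k|\le n}c_ke^{ikt}$. For these,

$$(Tx)(\zeta)=\frac{\sin\pi\zeta}{\pi}\sum_{|k|\le n}\frac{(-1)^kc_k}{\zeta-k}=\frac{\sin\pi\zeta}{\pi}\,\frac{W(\zeta)}{\prod_{|k|\le n}(\zeta-k)}.$$

Here $W$ ranges over all polynomials of degree at most $2n$, and

$$|c_k|=\frac{|W(k)|}{(n-k)!\,(n+k)!}.$$

The product formula for the sine gives

$$\frac2\pi\,\frac{\|W\|_Y}{(n!)^2}\le\|Tx\|\le\frac{\|W\|_Y}{(n!)^2}.$$

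Expansion in Legendre polynomials gives $|W(k)|\le(Cn)^{2n}\|W\|_Y$ for $|k|\le n$. Also $(n-k)!\,(n+k)!\ge(n!)^2\ge(n/e)^{2n}$. Hence, with an absolute constant $C_2$,

$$j_{n+1}\ge C_2^{-n}(n!)^{-2},\qquad n\ge1. \tag{5.3}$$

Now let $s\in\mathbb N$, and take the element $x$ of degree $N=20s$ corresponding to $W(\zeta)=\zeta^{2N}$. Then

$$\|Tx\|\le(N!)^{-2},\qquad \|x\|\ge|c_N|=\frac{N^{2N}}{(2N)!}\ge\frac12.$$

We have $|c_{-k}|=|c_k|$, and for $18s\le k<N$,

$$\Big|\frac{c_{k+1}}{c_k}\Big|=\Big(1+\frac1k\Big)^{2N}\frac{N-k}{N+k+1}\le\frac{e^{20/9}}{19}<\frac12.$$

With $n=19s$ this gives $\|(I-E_{n+1})x\|\le2^{-s}\|x\|$. By (5.3),

$$\frac{\|Tx\|}{j_{n+1}}\le C_2^{\,n}\Big(\frac{n!}{N!}\Big)^2\le C_2^{19s}(19s)^{-2s}\to0\qquad\text{as }s\to\infty.$$

Thus (5.1) fails, and Theorem 5.1 applies. $\square$

**Remark.**
Adaptation to general source conditions has been studied when the scale is generated by $T^*T$ or is linked to it (cf. [8], [12]). Theorem 5.1 identifies the exact property of the pair $(T,L)$ that such adaptation requires. Either one method is order optimal for all source conditions with a uniform constant, or there are two source conditions which no method can serve together.
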